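# The Limits of Almost Sure Estimation of Replacement Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replacement bootstrap of Sani, Lazaric and Ryabko redraws a symbol of a finite-alphabet time series from an estimate of its law given the $n$ preceding and $m$ following symbols. We determine when this law, at a fixed position, can be estimated almost surely in total variation as $n$ and $m$ grow simultaneously within a prescribed family of windows. For the class of all stationary ergodic processes, this is possible if and only if the family is eventually a finite union of nested sequences. Suppose next that the conditional entropies satisfy $h_k-h_\infty\le\epsilon_k$ for a given sequence $\epsilon_k\downarrow0$, and that windows grow one symbol at a time, the side being prescribed at some steps and free at the others. Then estimation is possible if and only if $\epsilon_k$ is summable over the free steps. The lower bounds apply to every estimator. They use binary processes that are nearly a fair coin given any past, but whose two-sided conditional probabilities almost surely oscillate between 0 and 1.**

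## I. Introduction

Resampling a dependent time series and filling in a missing observation both call for the law of one symbol given the symbols on either side of it. The replacement bootstrap of Sani, Lazaric and Ryabko [12] is built on this *replacement distribution*. They prove that an estimate derived from the universal measure $\mathcal R$ of [11] is consistent for all stationary ergodic processes. Their guarantee holds in expectation and on average over time, with the lengths $n$ of the past and $m$ of the future sent to infinity one after the other. They name three possible improvements: removing the averaging, taking the limits simultaneously, and proving almost sure convergence.

In this paper we show that no estimator achieves all three, if one exceptional null set is to serve all ways of letting $n$ and $m$ grow. We then find the exact restrictions that make this possible. With no assumption beyond stationarity and ergodicity, the windows $[-n,m]$ must eventually form finitely many nested sequences (Theorem 1). Under a bound on the convergence of the conditional entropies, and for windows grown one symbol at a time, the answer is a series test (Theorem 2). For unrestricted windows the threshold is *finite mutual information between the past and the future*.

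The lower bounds come from planting rare, weak parity checks in a Markov chain. A check is invisible in any window that misses one of its ends. The checks come in many groups, placed so that each of many incomparable windows sees exactly one group. Taken together, the groups almost always turn out to be uninformative. Some group, however, looks significant by chance, and the window that sees only this group is misled. Each check involves a long block of symbols, so it misleads many positions at a small cost in entropy. This is what makes the lower bound meet the upper bound.

**Prior work.** The law of $X_0$ given a growing past can be estimated almost surely [10, 9]. The classical impossibility results [1, 11] concern a position that moves with the sample, whereas ours is fixed. Two-sided models are studied in [16]. A process whose one-sided conditional probabilities are continuous, while its two-sided ones are discontinuous at a single configuration, is given in [8].

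Bounded martingales indexed by directed sets can diverge [5], even with two parameters [7]. Letting many incomparable $\sigma$-fields each raise a rare false alarm is the idea behind such examples. The closest work is that of de la Rue [4] on the bilateral martingales $P(\Gamma\mid X_{-n},\dots,X_m)$. He proves almost sure convergence for i.i.d. and Markov processes and for Chacon's process. He also shows that every aperiodic system of finite entropy has a generating process and an event $\Gamma$ for which convergence fails. Our two criteria are exact for his problem as well. The role of incomparable windows parallels Stokolos's dichotomy for differentiation bases of rectangles [14]. Our upper bounds adapt the estimator of [9], and apply the argument for Cairoli's theorem [2, 15] after a change of measure.

## II. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ have a stationary distribution $P$ over a finite alphabet $A$, with $|A|\ge2$. Write $X_{s:t}=(X_s,\dots,X_t)$ and $\mathbb N=\{1,2,\dots\}$. Logarithms are binary. Put
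$$h_k=H(X_0\mid X_{-k:-1}),\qquad h_{n,m}=H(X_0\mid X_{-n:-1},X_{1:m}),$$
with limits $h_\infty$ and $h_{\infty\times\infty}$, and let $e_k(P)=h_k-h_\infty$. The sum $\sum_{k\ge0}e_k(P)$ is the mutual information between the past and the future [3].

A *window* is a pair $(n,m)$ of non-negative integers, identified with the interval $[-n,m]$. Let $\mathcal F_{n,m}=\sigma(X_{-n:-1},X_{1:m})$ and $\mathcal F_\infty=\sigma(X_t:t\ne0)$. The replacement distributions are
$$p_{n,m}(a)=P(X_0=a\mid\mathcal F_{n,m}),\qquad p_\infty(a)=P(X_0=a\mid\mathcal F_\infty).$$
A *window family* is a set $W$ of windows on which $\min(n,m)$ is unbounded. We write $\lim_W$ for the limit as $\min(n,m)\to\infty$ within $W$, and likewise $\liminf_W$ and $\limsup_W$.

**Definition 1.** *An estimator is a family of maps $\hat p_{n,m}$ from $A^{[-n,m]}$ to distributions on $A$. It is strongly consistent along $W$ for $P$ if*
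$$\lim\nolimits_W\|\hat p_{n,m}-p_{n,m}\|_{TV}=0\qquad P\text{-a.s.}$$

An estimator may look at $X_0$, as the algorithm of [12] does. The one we construct does not.

A *B-process* is a stationary coding of an i.i.d. process, and is in particular ergodic. We use two facts about Ornstein's complete metric $\bar d$ [13, Ch. IV]. First, a $\bar d$-limit of mixing Markov chains of finite orders is a B-process. Second, such a chain $P'$ is finitely determined: for each $\delta>0$ there are $L$ and $\delta'>0$ such that every ergodic process with the same $L$-dimensional marginals as $P'$, and entropy rate within $\delta'$ of that of $P'$, is within $\delta$ of $P'$ in $\bar d$.

## III. The Windows and the Estimator

A *chain* is a set of windows totally ordered by inclusion. The following families range from a single chain to the set of all windows.

**Definition 2.** *Let $U,V$ be infinite sets with $U\cup V=\mathbb N$. Put*
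$$W(U,V)=\{(n,m):\ n\le|U\cap[1,n+m]|,\ \ m\le|V\cap[1,n+m]|\}.$$

These are the windows obtained by adding one symbol at a time, where the $k$th symbol may go on the left if $k\in U$ and on the right if $k\in V$. The *free steps* are the elements of $U\cap V$.

One estimator serves for all our positive results. It is a two-sided version of that of Morvai, Yakowitz and Györfi [9]; the possibility of such an extension is pointed out in [12]. Set $r_1=1$ and, recursively,
$$\tau_i=\min\{\tau\in(r_i+1)\mathbb N:\ X_{\tau+t}=X_t\text{ for }0<|t|\le r_i\},\qquad r_{i+1}=\tau_i+r_i .$$
Let $\tilde p_{n,m}$ be the empirical distribution of those $X_{\tau_i}$ for which $r_{i+1}\le\min(n,m)$. If there are none, let it be uniform.

**Lemma 1.** *For every stationary $P$, almost surely $\tilde p_{n,m}\to p_\infty$ as $\min(n,m)\to\infty$.*

## IV. Theoretical Guarantees and Their Limits

For a window family $W$ and a class $\mathcal P$ of processes, consider the following properties.

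(i) Some estimator is strongly consistent along $W$ for every $P\in\mathcal P$.

(ii) For every $P\in\mathcal P$, the limit $\lim_Wp_{n,m}$ exists a.s.

(iii) For every $P\in\mathcal P$ and every event $\Gamma$, $\lim_WP(\Gamma\mid X_{-n:m})=\mathbf 1_\Gamma$ a.s.

All proofs are in the appendices.

**Theorem 1.** *Let $\mathcal P$ be the class of all stationary ergodic processes over $A$. Each of (i)–(iii) holds if and only if $W\cap[N,\infty)^2$ is a finite union of chains for some $N$.*

**Theorem 2.** *Let $W=W(U,V)$, and let $(\epsilon_k)$ be non-increasing with limit $0$. Let $\mathcal P$ be the class of stationary ergodic processes over $A$ with $e_k(P)\le\epsilon_k$ for all $k\ge1$. Each of (i)–(iii) holds if and only if*
$$\sum_{k\in U\cap V}\epsilon_k<\infty .$$

Whenever these conditions hold, $\tilde p$ achieves (i). When they fail, there are counterexamples of the following strong kind.

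**Theorem 3.** *Take $W$ and $\mathcal P$ as in Theorem 1 or 2, and suppose that the condition of that theorem fails. For every estimator $\hat p$ and every $\eta\in(0,1)$ there is a B-process $P\in\mathcal P$, taking two values $-$ and $+$, with the following properties.*

*(a) The probabilities $P(X_0=+\mid X_{-n:-1})$ converge uniformly and always lie within $\eta$ of $1/2$.*

*(b) $h_{\infty\times\infty}\ge1-\eta$.*

*(c) Almost surely,*
$$\liminf\nolimits_Wp_{n,m}(+)=0,\quad\limsup\nolimits_Wp_{n,m}(+)=1,\quad\limsup\nolimits_W\|\hat p_{n,m}-p_{n,m}\|_{TV}\ge\tfrac12 .$$

*(d) For some event $\Gamma$ with $P(\Gamma)>0$, almost surely $\liminf_WP(\Gamma\mid X_{-n:m})=0$.*

The constant $1/2$ is optimal, since the estimator that always returns a fair coin never errs by more. By (c), someone who chooses both ends of the record after seeing it can make the exact replacement distribution arbitrarily confident in either symbol. By (b), the whole record says almost nothing about that symbol.

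In [12], a simultaneous limit means a limit along every pair of increasing sequences. For an almost sure statement the order of the quantifiers decides the answer. If the null set may depend on the pair, then $W$ is a chain and $\tilde p$ is consistent. If it may not, then $W$ consists of all windows and no estimator is consistent for all stationary ergodic processes.

The loss in [12] is the Kullback–Leibler divergence. Our lower bounds hold for it by Pinsker's inequality. Our upper bounds hold for it whenever $p_\infty$ almost surely has full support. The conjecture in [12] about the *expected* loss of $\mathcal R$ is a different statement and is not addressed here.

## V. Examples

**Nearly centred windows.** Let $W=\{|n-m|\le f(n+m)\}$, with $f\ge0$ non-decreasing. If $f$ is bounded, $W$ is a finite union of chains. Otherwise it contains arbitrarily large sets of incomparable windows, arbitrarily far out. So universal strong consistency is lost as soon as $f\to\infty$, however slowly.

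**Growing look-ahead.** Let $\epsilon_k=k^{-\alpha}$ with $\alpha>0$, and $W=\{m\le(n+m)^\theta\}$ with $0<\theta\le1$. Here $U=\mathbb N$ and $V=\{\lceil j^{1/\theta}\rceil:j\in\mathbb N\}$. Strong consistency is possible if and only if $\theta<\alpha$.

**All windows.** Take $U=V=\mathbb N$. Then $\tilde p$ is strongly consistent, and all bilateral martingales converge, whenever the past and the future have finite mutual information. This covers hidden Markov processes with finitely many states. No non-summable monotone bound on $h_k-h_\infty$ suffices, not even $1/(k\log(k+1))$.

## Appendix A. Proof of the Upper Bounds

*Proof of Lemma 1.* The recursion never reads $X_0$, and $\{r_i=r\}\in\mathcal F_{r,r}$. Let $\mathcal G_i$ be generated by $r_i$ and $(X_t)_{0<|t|\le r_i}$. Each atom of $\mathcal G_i$ is a cylinder $C$ on the sites $0<|t|\le r$, for some $r$. On $C$, the number $\tau_i/(r+1)$ is the first return time to $C$ under the shift by $r+1$. It is a.s. finite by Poincaré recurrence, and the first return map preserves $P(\cdot\mid C)$. Hence
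$$P(X_{\tau_i}=a\mid\mathcal G_i)=P(X_0=a\mid\mathcal G_i).$$
The right side tends to $p_\infty(a)$ a.s., since $\mathcal G_i\uparrow\mathcal F_\infty$. As $X_{\tau_i}$ is $\mathcal G_{i+1}$-measurable, the strong law for bounded martingale differences finishes the proof. □

**Lemma 2.** *Let $P$ be stationary. Suppose that $W\cap[N,\infty)^2$ is a finite union of chains for some $N$, or that $W=W(U,V)$ and $\sum_{k\in U\cap V}e_k(P)<\infty$. Then, for every bounded $Y$,*
$$\lim\nolimits_W\mathbb E[Y\mid\mathcal F_{n,m}]=\mathbb E[Y\mid\mathcal F_\infty]\quad\text{a.s.}$$

*Proof.* In the first case, apply Lévy's theorem along each chain on which $\min(n,m)$ is unbounded.

In the second case we may assume that $Y$ is $\mathcal F_\infty$-measurable. Enumerate $U$ and $V$ increasingly as $(u_i)$ and $(v_j)$, with $u_0=v_0=0$. Then $(n,m)\in W$ if and only if $\max(u_n,v_m)\le n+m$. In this proof the site $0$ is omitted from all windows.

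*A reference measure.* Let the *parents* of the site $-i$ be the sites of the window $(i-1,u_i-i)$. Let those of the site $j>0$ be the sites of the window $(v_j-j,j-1)$. The $u_i-i$ positive integers below $u_i$ and outside $U$ all belong to $V$, so $v_{u_i-i}<u_i$. Similarly $u_{v_j-j}<v_j$. Thus, if $-i$ is given the date $u_i$ and $j$ the date $v_j$, parents have earlier dates. Define $Q$ on $A^{\mathbb Z\setminus\{0\}}$ by drawing the symbols in order of date, each from its $P$-conditional law given its parents. Use the uniform law when the condition is $P$-null.

Call a set of sites *closed* if it contains the parents of its elements. Every window of $W$ is closed, because $u_i-i$ and $v_j-j$ are non-decreasing. The $Q$-marginal on a finite closed set is the product of the kernels of its sites.

*Its divergence from $P$.* For $(n,m)\in W$, the divergence of $P$ from $Q$ on $\mathcal F_{n,m}$ is therefore
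$$\mathrm{KL}_{n,m}=\sum_{t\in[-n,m]\setminus\{0\}}H(X_t\mid\text{parents of }t)-H(X_{-n:-1},X_{1:m}).$$
Put $b_i=u_i-i$. Adding $X_0$ to the conditioning gives
$$H(X_{-i}\mid\text{parents})=h_{u_i}+h_{i-1,b_i}-h_{i,b_i}\le h_{u_i}+h_{i-1,b_{i-1}}-h_{i,b_i}.$$
The last differences telescope to at most $\log|A|$. The same holds for the sites $j>0$. Also,
$$H(X_{-n:-1},X_{1:m})\ge H(X_{-n:m})-H(X_0)=\sum_{k=1}^{n+m}h_k .$$
Subtracting $h_\infty$ from every term, we obtain
$$\mathrm{KL}_{n,m}\le2\log|A|+\sum_{i=1}^ne_{u_i}+\sum_{j=1}^me_{v_j}-\sum_{k=1}^{n+m}e_k\le2\log|A|+\sum_{k\in U\cap V}e_k .$$
The second inequality uses $u_n,v_m\le n+m$. Along an increasing sequence in $W$ that exhausts the sites, the densities thus form a $Q$-martingale bounded in $L\log L$. So $P\ll Q$ on $\mathcal F_\infty$, with density $Z\in L\log L(Q)$.

*Commutation.* Unions and intersections of closed sets are closed. For finite closed $C,C'$, the product formula gives
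$$Q(x_{C\cup C'})\,Q(x_{C\cap C'})=Q(x_C)\,Q(x_{C'}).$$
So $X_C$ and $X_{C'}$ are $Q$-independent given $X_{C\cap C'}$. This extends to infinite closed sets, by intersecting them with growing windows of $W$ and using martingale convergence. Writing $E_C=\mathbb E_Q[\,\cdot\mid X_C]$, we get $E_CE_{C'}=E_{C\cap C'}$.

Let $C_n$ and $C'_m$ be the largest closed subsets of $[-n,\infty)$ and $(-\infty,m]$. Both sequences increase and exhaust the sites. For $(n,m)\in W$, their intersection is the window $(n,m)$. Hence $\mathbb E_Q[f\mid\mathcal F_{n,m}]=E_{C_n}E_{C'_m}f$.

Let $f\in L\log L(Q)$. By Doob's inequality, $f_M=\sup_{m\ge M}|E_{C'_m}f-f|$ is integrable, and it decreases to $0$ a.s. For every $M$, almost surely,
$$\limsup\nolimits_W|E_{C_n}E_{C'_m}f-f|\le\lim_n\big(E_{C_n}f_M+|E_{C_n}f-f|\big)=f_M .$$
So $\lim_W\mathbb E_Q[f\mid\mathcal F_{n,m}]=f$ a.s. Apply this to the numerator and the denominator of
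$$\mathbb E_P[Y\mid\mathcal F_{n,m}]=\mathbb E_Q[ZY\mid\mathcal F_{n,m}]\big/\mathbb E_Q[Z\mid\mathcal F_{n,m}],$$
and note that $Z>0$ $P$-a.s. □

*Sufficiency in Theorems 1 and 2.* Lemma 2 gives $\lim_Wp_{n,m}=p_\infty$ a.s. This proves (ii) and, with Lemma 1, also (i). On $\{X_0=a\}$ we have
$$P(\Gamma\mid X_{-n:m})=P(\Gamma\cap\{X_0=a\}\mid\mathcal F_{n,m})/p_{n,m}(a),$$
and $p_\infty(a)>0$ a.s. on this event. So Lemma 2 gives (iii) as well. □

## Appendix B. Perturbation of a Markov Chain

Here $A=\{-1,+1\}$, written $\{-,+\}$, and $x^*$ denotes $x$ with $x_0$ negated. Put
$$\Omega(P)=\lim_{N\to\infty}\sum_{x\in A^{[-N,N]}}\min\{P(x),P(x^*)\}.$$
These sums are non-increasing in $N$.

The *one-sided probabilities* of a measure are the conditional probabilities of a symbol given a finite, possibly empty, word adjacent to it on the left or on the right. A measure, stationary or not, is *tame* if they all lie in $[1/3,2/3]$, and equal $1/2$ whenever the word is on the left and ends in $+$. A *guess* is a family of maps $g_{n,m}:A^{[-n,m]}\to A$.

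**Definition 3.** *A $K$-ladder of width $c\in\mathbb N$ is a list of windows $(n_i,m_i)$, $1\le i\le K$, with $n_i\ge n_{i+1}+2c$ and $m_{i+1}\ge m_i+2c$. Its hull is $[-n_1,m_K]$ and its span is $n_1+m_K$.*

*A $K$-scaffold is a sequence of $K$-ladders, indexed by all large $j$, with widths $c_j$ and hulls $J_j$, together with numbers $\Delta_j\ge0$, such that:*

- *$c_{j+1}\ge2c_j$ and $\sum_jc_j\Delta_j=\infty$;*
- *every window of ladder $j$ contains $J_{j-1}$ with a margin of at least $5c_j$ sites on both sides. For the first ladder, $J_{j-1}$ means $\{0\}$.*

**Lemma 3.** *Let $0<\delta\le1/6$. Let $P'$ be a tame stationary Markov chain of order $d\ge1$ whose one-sided probabilities are within $1/6-\delta$ of $1/2$. Then there is $K$ with the following property. For every $K$-scaffold, every guess $g$ and every $L$, there are a finite set $\mathcal J$ of indices with $j,c_j\ge L$, and a tame stationary Markov chain $P''$ of finite order, such that:*

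*(a) $P''$ and $P'$ agree on words of length $L$, and their one-sided probabilities differ by at most $\delta$;*

*(b) $\bar d(P',P'')\le\delta$ and $\Omega(P'')\ge\Omega(P')-3\delta$;*

*(c) $e_k(P'')\le e_k(P')+\sum_{j\in\mathcal J:\ \mathrm{span}_j>k}\Delta_j$ for all $k$;*

*(d) with $P''$-probability at least $1-7\delta$, some window $(n,m)$ of some ladder $j\in\mathcal J$ satisfies $p''_{n,m}(g_{n,m}(X_{-n:m}))\ge1-\delta$, where $p''$ is the replacement distribution of $P''$.*

*Proof.* **1. Parameters.** Put $T=18\ln(1/\delta)$ and $q=\delta/(2T)<1/9$. Choose integers $r,D,K$ and an even $\ell_0$, in this order, such that
$$q(1+\delta/4)^r\ge2^{d+1}/\delta,\quad 2^{-D}\le\delta,\quad\Pr\{\mathrm{Bin}(K,3^{-2r-1})<D\}\le\delta,\quad2(2/3)^{\ell_0/2}\le\delta .$$

Given a scaffold, we choose a finite $\mathcal J$ and distinct integers $\ell_j\in[\ell_0,c_j-2]$, $j\in\mathcal J$, such that the numbers $\pi_j=2^{-\ell_j}$ satisfy
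$$Kr\pi_j\le\Delta_j,\qquad c_j\pi_j\le q,\qquad T\le\sum_{j\in\mathcal J}c_j\pi_j\le2T. \tag{1}$$
To do so, for each $j$ with $\Delta_j>0$ let $\pi_j$ be the largest power of two not exceeding $\min\{\Delta_j/(Kr),q/c_j\}$. Then $\sum c_j\pi_j=\infty$ and $\pi_j\to0$. Discard the indices with $\pi_j<c_j^{-2}$, which contribute a finite sum. Among the indices with a common value of $\pi_j$, keep only the last. Since the widths at least double, it carries at least half of their contribution. The remaining series diverges, and $\ell_0\le\ell_j\le2\log c_j\le c_j-2$ for large $j$. Start arbitrarily far out and stop when the sum first reaches $T$.

In particular, $\min\mathcal J$ and $c_*=\min_{j\in\mathcal J}c_j$ can be made arbitrarily large. We take both above $\max(r,d,L)$. Below, $o(1)$ refers to $c_*\to\infty$ with $P',\delta,r,D,K,\ell_0$ fixed. By (1),
$$\sigma:=\sum_{j\in\mathcal J}\pi_j\le2T/c_*=o(1).$$

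**2. Gadgets.** Fix $j\in\mathcal J$. Write $c=c_j$, and let $(n_i,m_i)$ be the windows of ladder $j$, so that $n_i,m_i\ge5c$. For every $s\in\mathbb Z$, the *gadget* $\gamma=(j,s)$, of *type* $j$, consists of:

- a *block* $B_\gamma=[s-c+1,s]$;
- a *marker*, the interval of $\ell_j+2$ sites starting at $s+m_1-4c$;
- for each $i\le K$, a *group* of $r$ *checks*, the intervals $[s-n_i+t,\ s+m_i-c-r+1+t]$ for $0\le t<r$;
- for each $i\le K$, a *stretch* $[s-n_i+c,\ s+m_i-2c]$.

Checks of different gadgets count as different even if their intervals coincide. The checks of one gadget have distinct endpoints, and each has more than $8c$ sites. The block and the marker lie strictly inside all of them. Stretch $i$ lies strictly inside the checks of group $i$. The *end sites* of a group are its $2r$ endpoints and the site just before its first right endpoint.

Call $\gamma$ *central* if $0\in B_\gamma$, that is, if $0\le s<c$. The left endpoints of group $i$ then lie in $[-n_i,-n_i+2c-2]$, and its right endpoints in $[m_i-2c+1,m_i-1]$. So a central gadget has the following properties.

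(G1) A check of $\gamma$ lies in $[-n_i,m_i]$ if and only if it belongs to group $i$. Different groups have disjoint sets of end sites.

(G2) The *core* $[-n_K+2c,\ m_1-2c-1]$ contains $J_{j-1}$ and, to the right of it, the marker of $\gamma$. It contains no end site of $\gamma$.

**3. The measure.** Let $w_\ell$ be the word consisting of a minus, $\ell$ pluses and a minus. In a sequence $x$, a gadget of type $j$ is *marked* if $x$ reads $w_{\ell_j}$ on its marker. A check is *active* if its gadget is marked, and no other check of a marked gadget is contained in it and shares an endpoint with it. Activity depends only on symbols strictly inside the check. Two active checks never have the same left endpoint or the same right endpoint.

The *signature* of a stretch is the set of positions of the occurrences of $w_{\ell_0}$ within it, relative to its left end. Let $\kappa$ be a table assigning a sign $\kappa(j,i,\omega)$ to each type, group number and possible signature. The *key* $\kappa_{\gamma,i}$ is the entry selected by the type of $\gamma$, by $i$, and by the signature of its $i$th stretch. For a check $z=[u,v]$ in group $i$ of $\gamma$, put
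$$\lambda_u=\frac{x_u}{3P'(x_u\mid x_{u+1:u+d})},\qquad\rho_v=\frac{x_v\mathbf 1\{x_{v-1}=-\}}{3P'(x_v\mid x_{v-d:v-1})},$$
$$\chi_z=\mathbf 1\{z\text{ active}\}\,\kappa_{\gamma,i}\,\lambda_u\rho_v\prod_{t\in B_\gamma}x_t .$$
Then $|\lambda_u|,|\rho_v|\le1$, and $\chi_z$ depends only on $x_{u:v}$. For each finite interval $I$, define
$$P_\kappa(x_I)=P'(x_I)\prod_\gamma F_{\gamma,I},\qquad F_{\gamma,I}=1-q+q\prod_{z\in\gamma,\ z\subset I}(1+\delta\chi_z). \tag{2}$$
Define $P^\circ_\kappa$ by the same formula, leaving out the factors of the central gadgets. The definition of activity is unchanged.

Extend $I$ by one site $v$ on the right. At most one of the newly contained checks is active, and $x_I$ determines which. The product in (2) is therefore multiplied by $1+\theta\rho_v$, where $\theta$ depends only on $x_I$ and $|\theta|\le\delta$. Moreover $\theta=0$ if $|I|\le d$. Hence
$$\frac{P_\kappa(x_I,x_v)}{P_\kappa(x_I)}=P'(x_v\mid x_I)+\frac\theta3\,x_v\mathbf 1\{x_{v-1}=-\}. \tag{3}$$
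This sums to one over $x_v$. The same argument applies on the left, with $\lambda_u$, and it applies to $P_\kappa^\circ$. So both families are consistent and define tame measures on $A^{\mathbb Z}$. Both agree with $P'$ on intervals of length $8c_*$. The measure $P_\kappa$ is stationary, and by (3) it is Markov of finite order. Thus (a) holds for $P''=P_\kappa$, whatever $\kappa$ is.

Let $\gamma\ne\gamma'$ have types $j,j'$. Under any tame measure, also conditionally on any finite word to the left of the markers concerned,
$$\pi_j/9\le\Pr\{\gamma\text{ marked}\}\le\pi_j,\qquad\Pr\{\gamma,\gamma'\text{ marked}\}\le\pi_j\pi_{j'} . \tag{4}$$
Indeed, the first two symbols of $w_\ell$ each have conditional probability in $[1/3,2/3]$, and the other $\ell$ each have conditional probability $1/2$. Since the $\ell_j$ are distinct, the markers of two marked gadgets overlap in at most one end symbol. This gives the second bound.

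**4. Entropy.** Let $k\ge d$. By (3), the $P_\kappa$-laws of $X_0$ given $X_{-k:-1}$ and given the whole past coincide, unless a marked gadget of a type with span greater than $k$ has a check ending at $0$. Exactly $Kr$ gadgets of each type have a check ending at $0$. The logarithm of the ratio of the two laws is at most $1$. So (4) gives
$$e_k(P_\kappa)\le\sum_{j\in\mathcal J:\ \mathrm{span}_j>k}Kr\pi_j .$$
For $k<d$, agreement on short words gives $e_k(P_\kappa)=e_k(P')+e_d(P_\kappa)$. With (1), this proves (c). Furthermore,
$$0\le h_\infty(P')-h_\infty(P_\kappa)=e_d(P_\kappa)\le Kr\sigma=o(1).$$
The chain $P'$ is mixing, since all words have positive probability. As it is finitely determined, $\bar d(P',P_\kappa)\le\delta$ for all $\kappa$ once $c_*$ is large.

**5. Changing $x_0$.** Let $M$ be the number of marked central gadgets. An unmarked gadget has $F_{\gamma,I}=1$, and every gadget has $F_{\gamma,I}\ge1-q$. By (1) and (4), for all large intervals $I=[-N,N]$,
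$$P_\kappa(x_I)\ge(1-qM)P_\kappa^\circ(x_I),\qquad\mathbb E_{P^\circ_\kappa}[qM]\le\delta . \tag{5}$$

Call $x$ *quiet* if each of $x_{-\ell_0/2:-1}$ and $x_{1:\ell_0/2}$ contains a minus, and no marked gadget has a check with an endpoint in $[-d,d]$. Then
$$P_\kappa^\circ(\text{not quiet})\le\delta+2Kr(2d+1)\sigma=\delta+o(1). \tag{6}$$
If $x$ is quiet, no occurrence of any $w_\ell$ with $\ell\ge\ell_0$ covers the site $0$, in either $x$ or $x^*$. So marks, activity and keys are the same in $x$ and $x^*$. The factors $\lambda_u,\rho_v$ of marked gadgets are also the same. Consequently, *changing $x_0$ negates $\chi_z$ for central gadgets and leaves it unchanged for all others.*

Put $\psi=\min\{1,P'(x_I^*)/P'(x_I)\}$, which is a function of $x_{-d:d}$. For quiet $x$, we obtain
$$\min\{P_\kappa(x_I),P_\kappa(x_I^*)\}\ge(1-qM)\,\psi\,P_\kappa^\circ(x_I).$$
The mean of $\psi$ under $P_\kappa^\circ$ equals its mean under $P'$, which is $\Omega(P')$. By (5) and (6), $\Omega(P_\kappa)\ge\Omega(P')-2\delta-o(1)$. This completes (b).

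**6. Finding a misleading group.** Draw the entries of $\kappa$ as independent fair signs, and then draw $X$ from $P_\kappa^\circ$. Call the joint law $\mathbb P$.

*A first marked gadget.* For a central $\gamma$ of type $j$, let $E_\gamma$ be the event that $\gamma$ is the only marked central gadget of type at most $j$. These events are disjoint. By (G2), $E_\gamma$ is determined by the symbols in the core.

Given $\kappa$ and the symbols in $J_{j-1}$, some central gadget of type $j$ is marked with probability at least
$$c_j\pi_j/9-(c_j\pi_j)^2/2\ge c_j\pi_j/18 ,$$
by (4) and Bonferroni's inequality. The central markers of earlier types lie in $J_{j-1}$. So the probability that no central gadget is marked is at most $e^{-T/18}=\delta$. The probability that two of the same type are marked is at most $\sum_j(c_j\pi_j)^2\le2Tq=\delta$. Hence
$$\mathbb P\Big(\bigcup\nolimits_\gamma E_\gamma\Big)\ge1-2\delta .$$

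*Its checks are active.* For a given $\gamma$, at most $2(Kr)^2$ other gadgets of each type have a check with the same left endpoint, or the same right endpoint, as a check of $\gamma$. By (4), the probability that some marked central gadget has an inactive check is at most $2T\cdot2(Kr)^2\sigma=o(1)$.

*Many groups are lit.* Call a group *lit* if all its end sites carry a minus. Each of its checks then has $\lambda_u\rho_v\ge1/4$. Condition on $\kappa$ and the core, and reveal the rest of the hull outwards, one symbol at a time. Each symbol is a minus with conditional probability at least $1/3$. By (G1) and (G2), the number of lit groups of $\gamma$ stochastically dominates $\mathrm{Bin}(K,3^{-2r-1})$. Thus
$$\mathbb P(E_\gamma,\ \gamma\text{ has fewer than }D\text{ lit groups})\le\delta\,\mathbb P(E_\gamma).$$

*Signatures do not repeat.* Put $N_i=n_i+m_i$. Call group $i$ of a central gadget *fresh* if no other translate of its stretch within $[-N_i,N_i]$ has the same signature. The stretch has at least $N_i/2$ sites.

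Given two distinct translates, cut the one further right into pieces of length $\ell_0+2$, and reveal the symbols from left to right. Just before the last symbol of a piece is revealed, the corresponding piece of the other translate is known. So, with conditional probability at least $3^{-\ell_0-2}$, the piece agrees with $w_{\ell_0}$ up to its last symbol, and that symbol makes exactly one of the two pieces equal to $w_{\ell_0}$. The two signatures therefore agree with probability at most $2e^{-\xi N_i}$, where $\xi>0$ depends only on $\ell_0$.

For each type and group number there are $c_j\le N_i$ central gadgets, each with at most $2N_i$ competing translates. Their total contribution is at most $4N_i^2e^{-\xi N_i}=O(1/c_j)$. Summing over $i$ and $j$, all groups of all central gadgets are fresh with probability $1-o(1)$.

*Some key matches the guess.* Fix a central $\gamma$. Call group $i$ *aligned* if
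$$\kappa_{\gamma,i}=g_{n_i,m_i}(X_{-n_i:m_i})\prod_{t\in B_\gamma\setminus\{0\}}X_t .$$
Go through the groups in order of non-decreasing $N_i$. Let $\mathcal H_i$ be generated by $X_{-N_i:N_i}$ and the keys of the groups of $\gamma$ that come before $i$. These $\sigma$-fields increase along this order. The field $\mathcal H_i$ determines $E_\gamma$, whether group $i$ is lit, whether it is fresh, and the right side above.

If group $i$ is fresh in a word $x_{-N_i:N_i}$, then $P_\kappa^\circ(x_{-N_i:N_i})$ does not involve the table entry $\kappa_{\gamma,i}$. Indeed, the factor of $\gamma$ has been left out, and no check of another gadget within this interval uses that entry. The earlier keys are different entries of the table. So, when group $i$ is fresh, $\kappa_{\gamma,i}$ is a fair sign given $\mathcal H_i$.

If group $i$ is both lit and fresh, let $Y_i=0$ when it is aligned and $Y_i=2$ when it is not. Otherwise let $Y_i=1$. Then $\mathbb E[Y_i\mid\mathcal H_i]=1$, and $Y_i$ is measurable for the later fields. Hence $\mathbb E[\mathbf 1_{E_\gamma}\prod_iY_i]=\mathbb P(E_\gamma)$, and Markov's inequality gives
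$$\mathbb P(E_\gamma,\ \text{at least }D\text{ groups are lit and fresh, none of them aligned})\le2^{-D}\,\mathbb P(E_\gamma).$$

Add up these bounds and (6). With $\mathbb P$-probability at least $1-5\delta-o(1)$, the sequence is quiet and, for some central $\gamma$, the event $E_\gamma$ holds, all checks of $\gamma$ are active, and $\gamma$ has a lit and aligned group. Take $c_*$ large, and fix a table $\kappa$ for which this event has $P_\kappa^\circ$-probability at least $1-6\delta$. By (5), its probability under $P''=P_\kappa$ is at least $1-7\delta$.

**7. The replacement distribution.** On this event let $i$ be the lit and aligned group. Put $I=[-n_i,m_i]$ and $a=g_{n_i,m_i}(x_I)$. We compare (2) for the two values of $x_0$.

The factors of non-central gadgets do not change, by quietness. Central gadgets of later types have no check in $I$, by (G2). The remaining central gadgets, other than $\gamma$, are unmarked. By (G1), $F_{\gamma,I}$ involves group $i$ only.

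If $x_0=a$, all $r$ checks of this group have $\chi_z\ge1/4$, so $F_{\gamma,I}\ge q(1+\delta/4)^r$. If $x_0=-a$, they have $\chi_z<0$, so $F_{\gamma,I}\le1$. The two values of $P'(x_I)$ differ by a factor of at most $2^{d+1}$, since at most $d+1$ transition probabilities change. Therefore
$$\frac{p''_{n_i,m_i}(a)}{p''_{n_i,m_i}(-a)}\ge2^{-d-1}q(1+\delta/4)^r\ge\frac1\delta ,$$
which proves (d). □

## Appendix C. Proof of the Lower Bounds

Theorem 3 contradicts each of (i)–(iii), so it implies necessity in Theorems 1 and 2.

*Proof of Theorem 3.* We first construct, for every $K$, a $K$-scaffold whose windows lie in $W$.

**Scaffolds for Theorem 1.** By Dilworth's theorem [6], a partially ordered set with no $w+1$ pairwise incomparable elements is a union of $w$ chains. So every set $W\cap[N,\infty)^2$ contains arbitrarily many pairwise incomparable windows. When these are sorted by increasing $m$, the coordinate $n$ strictly decreases. Taking every $2c$th window gives a $K$-ladder of width $c$. Choose such ladders successively, with $c_j=2^j$ and with $N$ large enough for the margins, and put $\Delta_j=1$.

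**Scaffolds for Theorem 2.** The set $U\cap V$ is infinite; enumerate it as $s(1)<s(2)<\cdots$. The windows of $W$ with $n+m=s(y)$ are
$$(\alpha_y+x,\ \beta_y+y-x),\qquad0\le x\le y,$$
where $\alpha_y=|[1,s(y)]\setminus V|$ and $\beta_y=|[1,s(y)]\setminus U|$ are non-decreasing in $y$.

Let $R\ge\max(2K,10)$ be a power of $4$. For $4^j\ge R$, put $c_j=4^j/R$. Form ladder $j$ from
$$y=3\cdot4^j,\qquad x=2\cdot4^j-2c_j(i-1),\quad1\le i\le K .$$
Both $x$ and $y-x$ lie in $[4^j,2\cdot4^j]$. So the margins are at least $4^j/2\ge5c_j$, and the span is at most
$$s(3\cdot4^j)+4^j\le k_j:=s(4^{j+1}).$$
Put $\Delta_j=\epsilon_{k_j}-\epsilon_{k_{j+1}}$. By Cauchy condensation, $\sum_j4^j\epsilon_{k_j}=\infty$. Since $\epsilon_{k_j}=\sum_{i\ge j}\Delta_i$, this sum is at most $\frac43\sum_i4^i\Delta_i$. Hence $\sum_jc_j\Delta_j=\infty$. Note that $k_j$ and $\Delta_j$ do not depend on $K$.

**The process.** Identify two symbols of $A$ with $-$ and $+$. Let $P_0$ be the fair coin on them, and put $\delta_t=\eta2^{-t}/6$ for $t\ge1$. Obtain $P_t$ from $P_{t-1}$ by Lemma 3 with $\delta=\delta_t$. Its hypothesis holds because $\sum_t\delta_t<1/6$. Let the guess cycle through four choices:

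- the constant $+$;
- the constant $-$;
- the symbol $X_0$;
- a symbol of $\{-,+\}$ to which $\hat p_{n,m}$ gives mass at most $1/2$.

Let $L_t$ increase to infinity and exceed all indices and hull lengths used before stage $t$. Then the stages use disjoint sets of indices. By Lemma 3(a), there is a stationary $P$ that agrees with each $P_t$ on words of length $L_{t+1}$. By Lemma 3(b), it is the $\bar d$-limit of the mixing chains $P_t$, and so it is a B-process.

In the case of Theorem 2, Lemma 3(c) gives
$$e_k(P_t)\le\sum_{j:\ k_j>k}\Delta_j\le\epsilon_k .$$
For $k'>k$ it follows that $h_k(P)-h_{k'}(P)=\lim_t\big(h_k(P_t)-h_{k'}(P_t)\big)\le\epsilon_k$. Letting $k'\to\infty$ shows that $P\in\mathcal P$.

*(a)* The one-sided probabilities of $P$ are within $\sum_{t'>t}\delta_{t'}$ of those of the Markov chain $P_t$. Taking $t=0$ gives the bound, and letting $t\to\infty$ gives uniform convergence.

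*(b)* For each $N$, the sum defining $\Omega(P)$ equals the corresponding sum for some $P_t$. So $\Omega(P)\ge1-3\sum_t\delta_t\ge1-\eta$. The binary entropy of $p$ is at least $2\min(p,1-p)$. Hence $h_{N,N}\ge\Omega(P)$ for every $N$.

*(c)* The event of Lemma 3(d) at stage $t$, and the replacement distributions that appear in it, involve only marginals on which $P$ and $P_t$ agree. By the Borel–Cantelli lemma, this event $P$-a.s. occurs for all large $t$. Its windows satisfy $\min(n,m)\ge L_t$. Hence, for each of the four guesses,
$$\limsup\nolimits_Wp_{n,m}\big(g_{n,m}(X_{-n:m})\big)=1\quad\text{a.s.}$$
The first two guesses give the oscillation. The fourth gives the lower bound on the error of $\hat p$.

*(d)* Let $P^*$ be the law of $X^*$. Since $\|P-P^*\|_{TV}=1-\Omega(P)<1$, the two measures are not mutually singular. So there are $b>0$ and an event $\Gamma$ with $P(\Gamma)>0$ such that $P^*(\cdot)\ge b\,P(\cdot\cap\Gamma)$. Then
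$$b\,P(\Gamma\mid X_{-n:m})\le\frac{P^*(X_{-n:m})}{P(X_{-n:m})}=\frac{p_{n,m}(-X_0)}{p_{n,m}(X_0)} .$$
By the third guess, the right side almost surely has lower limit $0$ along $W$. □
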